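# On the Existence of Isotone Complementary Maps for the Parametric Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which matrices $M$ the problem $w=Mz+q+\alpha p$, $w\ge0$, $z\ge0$, $w^Tz=0$, $\alpha\ge0$ has *at least one* isotone complementary map for every $q\ge0$ and every $p$. If $M$ is nondegenerate, is a $Q_0$-matrix, or has a positive diagonal, this happens iff the Schur complements of its Minkowski principal submatrices satisfy a sign condition. The condition is sufficient for every $M$, holds on an open set of matrices that are not Z-matrices, and can be tested in polynomial time for rational $M$. For Q-matrices it reduces to $M$ being a Minkowski matrix. An example shows that it is not necessary for all degenerate matrices.

**Keywords.** Parametric linear complementarity problem; isotone complementary maps; Z-matrices; Schur complements

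## 1. Introduction

Let $M\in\mathbb R^{n\times n}$ and $r\in\mathbb R^n$. A vector $z$ is *feasible* for the linear complementarity problem LCP$(r,M)$ if
$$z\ge0,\qquad w=Mz+r\ge0,$$
and is a *solution* if also $w^Tz=0$. We write $K(M)$ for the set of $r$ for which a solution exists.

The parametric problem PLCP$(q+\alpha p,M)$ is obtained by letting $r$ run along the ray $q+\alpha p$, $\alpha\ge0$. Motivated by elastoplastic structures, Maier [13] asked when its solution increases with $\alpha$. To allow for missing or multiple solutions, Kaneko [11] considered *complementary maps*. These are the functions that assign a solution $z(\alpha)$ to each point of
$$T=\{\alpha\ge0\mid q+\alpha p\in K(M)\}.$$
Such a map is *isotone* if each of its coordinates is nondecreasing on $T$. One may then require that every complementary map be isotone, or only that some map be. The first requirement is very restrictive.

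**Theorem 1.1.** (Cottle [5]; Kaneko [11]) *Let $M$ be a P-matrix or a Z-matrix. All complementary maps are isotone for every $q\ge0$ and every $p$ iff $M$ is a Minkowski matrix.*

**Theorem 1.2.** (Danao [8]) *All complementary maps are isotone for $q=0$ and every $p$ iff $M$ is a P-matrix.*

Megiddo [14] extended Cottle's criteria to a broader class of matrices, and Danao [9] treated the first requirement for nonzero $q\ge0$. The second requirement is stated in [8, Definition 1.1] but is not studied there. It is the subject of this paper.

**Definition 1.1.** $M$ *admits isotone maps* iff the PLCP$(q+\alpha p,M)$ has at least one isotone complementary map for every $q>0$ and every $p$.

**Remark 1.1.** The point $q=0$, which drives Theorem 1.2, gives no information about existence. For any $M$, either $T=\{0\}$ or $\alpha\mapsto\alpha z(1)$ is an isotone complementary map.

In the Z-matrix setting of [11], the least solution provides an isotone map. It is natural to ask whether Z-matrices are the only examples. They are if the diagonal is positive, but not in general. Theorem 3.1 characterizes the matrices that admit isotone maps among all nondegenerate matrices, and also among all $Q_0$-matrices. In particular, for every Q-matrix, the existence of just one isotone map on each ray forces the conclusion of Theorem 1.1. We know of no earlier characterization of this kind.

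Our criterion involves exponentially many minors. So does the criterion of Theorem 1.2, which is coNP-complete to test (Coxson [7]). Section 4 shows that ours can be tested in polynomial time. Examples and the remaining degenerate case are discussed in Section 5.

## 2. Further Definitions, Notation, and Earlier Results

A *Z-matrix* has nonpositive off-diagonal entries, a *P-matrix* has positive principal minors, and a *Minkowski matrix* is both. A matrix is *nondegenerate* if all its principal minors are nonzero. It is a *$Q_0$-matrix* if every feasible LCP$(r,M)$ is solvable, and a *Q-matrix* if $K(M)=\mathbb R^n$. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, and we denote the vector of ones by $\mathbf 1$ and the identity matrix by $\mathrm{Id}$.

If $M_{II}$ is nonsingular, $M/I$ is its Schur complement:
$$(M/I)_{kj}=M_{kj}-M_{kI}M_{II}^{-1}M_{Ij}\qquad(k,j\notin I).$$
Such an $I$ is a *feasible basis* at $r$ if $z_I=-M_{II}^{-1}r_I$, extended by zeros, is a solution.

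A point $r$ is *generic* for $M$ if it lies in no proper subspace spanned by columns of $[\mathrm{Id},-M]$. Generic points form an open dense set. Near a generic point the set of feasible bases is constant, and the support of every solution is one of these bases.

An index set $I$ is a *Minkowski set* if $M_{II}$ is a Minkowski matrix or $I=\emptyset$. An index $k\notin I$ is *blocked* by a Minkowski set $I$ if $I\cup\{k\}$ is not a Minkowski set. Throughout,
$$\pi=\{i\mid M_{ii}>0\},\qquad \nu=\{i\mid M_{ii}\le0\},\qquad G=M_{\pi\pi}.$$
Every Minkowski set lies in $\pi$ and blocks every index of $\nu$.

**Definition 2.1.** $M$ satisfies *condition (S)* iff $G$ is a Z-matrix and
$$(M/I)_{kj}\le0\quad\text{whenever } k \text{ and } j \text{ are blocked by a Minkowski set } I.\tag{1}$$
The case $k=j$ is included.

We use the following known results.

**Theorem 2.1.** (See [2, Chapter 6].) *For a Z-matrix $G$ the following are equivalent:*

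- *$G$ is a Minkowski matrix;*
- *$G$ is nonsingular and $G^{-1}\ge0$;*
- *no nonzero $d\ge0$ satisfies $Gd\le0$;*
- *$G$ is nonsingular and $Gx\ge0$ for some $x>0$;*
- *the leading principal minors of $G$ are positive.*

Hence, if $G$ is a Z-matrix and $I$ is a Minkowski set, then $G/I$ is a Z-matrix, and $k\in\pi\setminus I$ is blocked iff $(G/I)_{kk}\le0$.

**Theorem 2.2.** (Chandrasekaran [4]; see [6, Section 3.11].) *If $G$ is a Z-matrix and the LCP$(r,G)$ is feasible, then its feasible set has a least element $\zeta(r)$, and $\zeta(r)$ is a solution.*

The support $I$ of $\zeta(r)$ is a Minkowski set. Otherwise some nonzero $d\ge0$ supported in $I$ has $Gd\le0$, and $\zeta(r)-\varepsilon d$ is feasible for small $\varepsilon>0$. Conversely, a feasible basis $I$ that is a Minkowski set yields $\zeta(r)$, since every feasible $z$ satisfies $G_{II}z_I\ge-r_I$.

**Theorem 2.3.** (Grötschel, Lovász and Schrijver [10, Theorem 6.4.1]) *Given a strong separation oracle for a rational polytope and a bound on the encoding length of its vertices, one can find a point of the polytope, or conclude that it is empty, in oracle-polynomial time.*

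## 3. The Main Result

The first three lemmas show that (S) is sufficient. Lemma 3.1 is the standard argument for Z-matrices.

**Lemma 3.1.** *Let $G$ be a Z-matrix, $q\ge0$ and $0\le\alpha<\beta$. If $\zeta(q+\beta p)$ exists, then $\zeta(q+\alpha p)\le(\alpha/\beta)\,\zeta(q+\beta p)$.*

*Proof.* Since $q+\alpha p\ge(\alpha/\beta)(q+\beta p)$, the right side is feasible at $q+\alpha p$. □

**Lemma 3.2.** *Let $G$ be a Z-matrix and $\Delta=\{d\ge0\mid Gd\le0\}$. Then (S) holds iff*

1. *$M_{\nu\pi}d\le0$ for all $d\in\Delta$;*
2. *$GX\ge M_{\pi\nu}$ for some matrix $X\ge0$;*
3. *$(M/I)_{\nu\nu}\le0$ for every Minkowski set $I$.*

*Proof.* Inequality (1) is automatic for $k,j\in\pi$, and for $k,j\in\nu$ it is item 3.

Let $j\in\pi$ be blocked by $I$. Define $d^{I,j}$ to equal $-G_{II}^{-1}G_{Ij}$ on $I$, $1$ at $j$, and $0$ elsewhere. Then $d^{I,j}\in\Delta$, and $M_{k\pi}d^{I,j}=(M/I)_{kj}$ for $k\in\nu$.

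These vectors generate $\Delta$. To see this, let $d$ span an extreme ray and have support $H$. A row $i\notin H$ with $(Gd)_i=0$ has $G_{iH}=0$. Hence there is a set $I=H\setminus\{j\}$ such that $G_{IH}$ has kernel spanned by $d_H$. As $d_j>0$, the matrix $G_{II}$ is nonsingular. Also $G_{II}d_I=-G_{Ij}d_j\ge0$, so $I$ is a Minkowski set by Theorem 2.1. Finally, $(G/I)_{jj}d_j=(Gd)_j\le0$, so $j$ is blocked and $d=d_jd^{I,j}$.

Thus (1) for $k\in\nu$, $j\in\pi$ is item 1. By transposition, (1) for $k\in\pi$, $j\in\nu$ says that $y^TM_{\pi\nu}\le0$ whenever $y\ge0$ and $y^TG\le0$. By Farkas' lemma this is item 2. □

**Lemma 3.3.** *If (S) holds and $r\in K(M)$, then $z_\pi=\zeta(r_\pi)$, $z_\nu=0$ solves the LCP$(r,M)$.*

*Proof.* Let $z$ be any solution and $w=Mz+r$. For $0\le t\le1$, the vector $z_\pi+(1-t)Xz_\nu$ is feasible for the LCP$(r_\pi+tM_{\pi\nu}z_\nu,G)$ by Lemma 3.2. Let $\zeta_t$ be the least solution of this problem, and put
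$$\varphi(t)=r_\nu+M_{\nu\pi}\zeta_t+tM_{\nu\nu}z_\nu .$$
We must show that $\varphi(0)\ge0$.

The interval $[0,1]$ is covered by finitely many closed intervals, on each of which a fixed Minkowski set $I$ is a feasible basis. On such an interval $\varphi$ has slope $(M/I)_{\nu\nu}z_\nu\le0$. Hence $\varphi(0)\ge\varphi(1)$.

Now let $d=z_\pi-\zeta_1\ge0$. If $z_i>0$, then $w_i=0$, and the feasibility of $\zeta_1$ gives $(Gd)_i\le0$. If $z_i=0$, then $d_i=0$, and $(Gd)_i\le0$ because $G$ is a Z-matrix. So $d\in\Delta$, and $\varphi(1)=w_\nu-M_{\nu\pi}d\ge0$. □

The difficulty with necessity is that an isotone map may jump between unrelated solutions. The next lemma controls such jumps by using starting points whose coordinates have three different orders of magnitude.

Let $I$ be a Minkowski set and let $J$ be disjoint from $I$. Put $L=I\cup J$ and $S=(M/I)_{JJ}$. On $\mathbb R^L$ we use the linear coordinates
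$$x=-M_{II}^{-1}r_I,\qquad s=r_J+M_{JI}x .$$

**Lemma 3.4.** *Suppose that $M$ admits isotone maps. Let $U\subset K(M_{LL})$ be a nonempty open set on which $x>0$, and let $d\in\mathbb R^J$, $d>0$. Then for some $r\in U$ the LCP$(r,M_{LL})$ has a solution $z$ such that*

- (a) *$z_I\ge x$;*
- (b) *the support $H$ of $z_J$ is a feasible basis of the LCP$(s,S)$, and $S_{HH}^{-1}d_H\ge0$.*

*Proof.* Let $O$ be the complement of $L$. Choose a generic $r\in\mathbb R^n$ such that $r_L\in U$ is generic for $M_{LL}$ and $r_O$ is large enough that $r\in K(M)$. The LCP$(r,M)$ has finitely many solutions, say all at most $R\mathbf 1$.

For large $\tau$, put
$$q_I=\mathbf 1,\qquad q_J=\tau^2d,\qquad q_O=\tau^4\mathbf 1,\qquad p=r-q,$$
and take an isotone complementary map. Write $\alpha=1-\theta$, so that the point on the ray is $r+\theta(q-r)$. By isotonicity, the selected solutions for $0\le\theta\le1$ are all at most $R\mathbf 1$.

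First take $\theta=\tau^{-1}$. As $\tau\to\infty$, the $I$-part of the point tends to $r_I$ and all its other coordinates tend to $+\infty$. For large $\tau$ the problem is therefore solvable, and the bound $R$ forces the selected solution to vanish outside $I$. Since $M_{II}$ is a P-matrix, the $I$-part of this solution is uniquely determined, and it tends to $x$.

Next take $\tau^{-3}\le\theta\le2\tau^{-3}$. Now the $L$-part of the point tends to $r_L$ and the $O$-part tends to $+\infty$, uniformly in $\theta$. For large $\tau$ these problems are solvable, and the selected solutions vanish on $O$. Each is therefore given by a feasible basis of the LCP$(r_L,M_{LL})$. Two values of $\theta$ share a basis $B$, and comparing their solutions gives
$$M_{BB}^{-1}(q-r)_B\ge0.\tag{2}$$

Let $\tau\to\infty$ along a sequence on which $B$ is constant, and let $z$ be the solution at $r_L$ with basis $B$. The solutions in the second range dominate the one at $\theta=\tau^{-1}$, so $z_I\ge x>0$. Hence $B=I\cup H$ with $H\subset J$, and eliminating $z_I$ shows that $H$ is a feasible basis of the LCP$(s,S)$. Dividing (2) by $\tau^2$ and passing to the limit gives $M_{BB}^{-1}(0,d_H)\ge0$. The $H$-part of this vector is $S_{HH}^{-1}d_H$. □

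**Remark 3.1.** Let $V$ be a nonempty bounded open set of vectors $s$ on which a fixed basis of $S$ is feasible. A solution $z_J$ extends to $L$ by $z_I=x-M_{II}^{-1}M_{IJ}z_J$ when all coordinates of $x$ are large. So $U$ may be taken to consist of the points with $s\in V$ and $x$ large, and (b) holds at some $s\in V$.

**Lemma 3.5.** *If $M$ admits isotone maps, then $G$ is a Z-matrix.*

*Proof.* Suppose that $M_{ik}>0$ for distinct $i,k\in\pi$. Take $I=\{i\}$, $J=\{k\}$ and
$$U=\{r\mid r_i<0,\quad M_{kk}r_i>M_{ik}r_k,\quad M_{ii}r_k<M_{ki}r_i\}.$$
This open set contains $(-\varepsilon,-1)$ for small $\varepsilon>0$, and the basis $\{k\}$ is feasible on it.

Lemma 3.4 gives a solution with $z_i\ge x>0$. Then
$$0=w_i=M_{ii}(z_i-x)+M_{ik}z_k,$$
so $z_i=x$ and $z_k=0$. But now $w_k=r_k-M_{ki}r_i/M_{ii}<0$, a contradiction. □

**Lemma 3.6.** *If $M$ admits isotone maps and $k$ is blocked by $I$, then $(M/I)_{kk}\le0$.*

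*Proof.* For $k\in\pi$ this follows from Lemma 3.5. For $k\in\nu$, let $I$ be a minimal counterexample. It is nonempty, so pick $i\in I$. The submatrix of $M/(I\setminus\{i\})$ on $(i,k)$ has the form
$$S=\begin{bmatrix}a&b\\c&e\end{bmatrix},\qquad a>0,\quad e\le0,\quad \det S=a\,(M/I)_{kk}>0 .$$
Thus $bc<0$, so $S^{-1}$ has a negative entry. Choose $d>0$ with $S^{-1}d\not\ge0$.

Let $V$ be a nonempty bounded open set of points $s=-Sy$ with $y>0$ and $s_i<0$. We check that no basis satisfies (b) on $V$.

- The empty basis is infeasible, since $s_i<0$.
- The basis $\{i\}$ is infeasible, since it gives $w_k=-y_k\det S/a<0$.
- The set $\{k\}$ fails because $e\le0$.
- The set $\{i,k\}$ fails by the choice of $d$.

This contradicts Remark 3.1. □

**Lemma 3.7.** *Suppose that $M$ admits isotone maps, that $k$ and $j$ are blocked by $I$, and that $(M/I)_{jj}\ne0$. Then $(M/I)_{kj}\le0$.*

*Proof.* Suppose not. By Lemma 3.6, $k\ne j$, and the submatrix of $M/I$ on $(j,k)$ has the form
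$$S=\begin{bmatrix}-a&c\\b&-e\end{bmatrix},\qquad a>0,\quad b>0,\quad e\ge0 .$$
Let $V$ be a nonempty bounded open set on which $s_k<0$ and $bs_j+as_k>0$. The basis $\{j\}$ is feasible on $V$. Apply Remark 3.1 with $d=\mathbf 1$.

The empty basis is infeasible, and both singletons fail (b), so $H=\{j,k\}$. The second row of $S^{-1}$ is $-(b,a)/\det S$. Hence $S^{-1}d\ge0$ requires $\det S<0$, whereas $-S^{-1}s\ge0$ requires $\det S>0$. □

**Lemma 3.8.** *If a $Q_0$-matrix $M$ admits isotone maps and $k$ is blocked by $I$, then $(M/I)_{kj}\le0$ for every $j\notin I$.*

*Proof.* Let $J$ be the complement of $I$ and $S=M/I$, and suppose that $S_{kj}>0$. Let $v\in\mathbb R^J$ have $v_k=0$ and all other entries $1$, and let $e_k$ be the $k$th unit vector.

For small $\varepsilon>0$, the vector $z_J=(2\varepsilon/S_{kj})e_j$ is feasible for the LCP$(s,S)$ for all $s$ in a ball $V_\varepsilon$ about $v-\varepsilon e_k$. Take the radius to be less than $\varepsilon$. The points $r$ with $s\in V_\varepsilon$ and $x$ large are feasible for $M$, so they lie in $K(M)$.

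Lemma 3.4 with $d=v+\varepsilon e_k$ gives $s\in V_\varepsilon$ and a feasible basis $H$ with
$$S_{HH}^{-1}s_H\le0\le S_{HH}^{-1}d_H .$$
Let $\varepsilon\to0$ along a sequence on which $H$ is constant. Then $S_{HH}^{-1}v_H=0$, so $H\subset\{k\}$. But the empty basis is infeasible since $s_k<0$, and $H=\{k\}$ contradicts Lemma 3.6. □

**Theorem 3.1.** *Let $M$ be nondegenerate, or a $Q_0$-matrix, or have a positive diagonal. The following are equivalent:*

- (a) *the PLCP$(q+\alpha p,M)$ has an isotone complementary map for every $q\ge0$ and every $p$;*
- (b) *it has one for every $q>0$ and every $p$;*
- (c) *$M$ satisfies (S).*

*The implication (c) ⇒ (a) holds for every $M$, with the map $z_\pi(\alpha)=\zeta(q_\pi+\alpha p_\pi)$, $z_\nu(\alpha)=0$.*

*Proof.* Lemmas 3.3 and 3.1 give (c) ⇒ (a), and (a) ⇒ (b) is trivial.

Assume (b). Then $G$ is a Z-matrix by Lemma 3.5. If the diagonal is positive, (1) is automatic. If $M$ is nondegenerate, then $(M/I)_{jj}$ is a ratio of nonzero principal minors, and Lemma 3.7 gives (1). If $M$ is a $Q_0$-matrix, Lemma 3.8 gives (1). □

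For $Q_0$-matrices the criterion becomes a single system of linear inequalities.

**Theorem 3.2.** *$M$ is a $Q_0$-matrix admitting isotone maps iff the columns indexed by $\pi$ have nonpositive off-diagonal entries and $M_{\cdot\nu}\le M_{\cdot\pi}X$ for some $X\ge0$.*

*Proof.* (⇒) Lemma 3.5, together with Lemma 3.8 for $I=\emptyset$, gives the signs. For $j\in\nu$, the vector $X_{\cdot j}=\zeta(-M_{\pi j})$ exists by Lemma 3.2, and $GX_{\cdot j}\ge M_{\pi j}$. If $I$ is its support, then
$$M_{\nu j}-M_{\nu\pi}X_{\cdot j}=(M/I)_{\nu j}\le0 .$$

(⇐) If $z$ is feasible at $r$, so is $(z_\pi+Xz_\nu,\,0)$. Since $\zeta(r_\pi)\le z_\pi+Xz_\nu$ and $M_{\nu\pi}\le0$, the vector $(\zeta(r_\pi),0)$ is a solution. Lemma 3.1 gives isotonicity. □

**Corollary 3.1.**

1. *A matrix with positive diagonal admits isotone maps iff it is a Z-matrix.*
2. *A Q-matrix admits isotone maps iff it is a Minkowski matrix.*
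3. *A nondegenerate matrix admits isotone maps iff its transpose does.*

*Proof.* Item 1 is the case $\nu=\emptyset$ of Theorem 3.1. Item 3 holds because (S) is invariant under transposition.

For item 2, a Q-matrix has no nonpositive row, so Lemma 3.8 with $I=\emptyset$ gives $\nu=\emptyset$. Then $M$ is a Z-matrix. A solution $z$ at $r=-\mathbf 1$ is positive and satisfies $Mz=\mathbf 1$; the same holds for $\zeta(-\mathbf 1)$, whose support is a Minkowski set. The converse follows from item 1. □

## 4. Testing the Condition

Let $M$ be rational and let $G$ be a Z-matrix. Items 1 and 2 of Lemma 3.2 are tested by linear programming, so assume that they hold. It remains to test item 3.

Fix $k,j\in\nu$, and put $c^T=M_{k\pi}$ and $b=-M_{\pi j}$. Scale the rows of $(G,b)$ so that $G=\mathrm{Id}-A$, where $A\ge0$ has zero diagonal. For a Minkowski set $I$, let $z^I$ be $G_{II}^{-1}b_I$ extended by zeros, and call it a *vertex*. Then
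$$(M/I)_{kj}=M_{kj}+c^Tz^I .$$

The vectors $b$ and $c$ may both have mixed signs. We shall decompose a given point along an increasing chain of vertices. The idea is modelled on the greedy decomposition for submodular functions [12], and submodularity has been used for symmetric Minkowski matrices in [1]. The way we call the ellipsoid method goes back to [3].

For $z\in\mathbb R^\pi$, write $u=b+Az$ and $w=b-Gz=u-z$. At a vertex, $z_iw_i=0$ for all $i$. For $(m,a)\in\mathbb R^\pi\times\mathbb R^\pi$, put $\delta=b-Gm$. A linear inequality in $(m,a)$ is *valid* if it holds at $(z',(z')^-)$ for every vertex $z'$.

A *frame* consists of a partition $\pi=E\cup O\cup F$, a diagonal matrix $D\ge0$, and a vector $z$. With $I=E\cup F$, we require that $(G+D)_{II}$ be a Minkowski matrix and that
$$z_O=0,\qquad ((G+D)z)_I=b_I,\qquad z_E\le0,\qquad z_F\ge0 .$$
A frame determines an affine function $g$ of $(m,a)$ by
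$$g_O=a_O,\qquad ((G+D)g)_E=(Da)_E,\qquad ((G+D)g)_F=(Da+\delta)_F .$$

**Lemma 4.1.** *For every frame the following inequalities are valid:*
$$g\ge z-m,\qquad Ag+u^-\ge a,\qquad Ag+u^-\ge a-\delta .\tag{3}$$

*Proof.* Let $m=z'$ be a vertex and $a=(z')^-$, so that $\delta=w'$. Put $h=(z-z')^+$. Then $h_O=g_O$.

Let $i\in I$. If $z'_i\le z_i$, then
$$((G+D)h)_i\le((G+D)(z-z'))_i=w'_i-D_{ii}z'_i\le\delta_i+D_{ii}a_i .$$
If $z_i'\ge z_i$, then $h_i=0$, so $((G+D)h)_i\le0$. Moreover, $\delta_i=0$ if $i\in E$ and $z'_i<z_i$, and also if $i\in F$ and $z_i'>z_i$, because $z'_i\neq0$ in both cases. It follows that
$$((G+D)h)_I\le((G+D)g)_I .$$
By Theorem 2.1, $h\le g$, which gives the first inequality. The other two follow from
$$a+\delta^-=(u')^-\le u^-+(u-u')^+\le u^-+Ah .\qquad\square$$

**Lemma 4.2.** *Given rational $(m,a)$, one can find in polynomial time either a vertex $z$ with $c^Tz\ge c^Tm$, or a valid inequality that $(m,a)$ violates.*

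*Proof.* By item 2 of Lemma 3.2, the vector $z^0=-\zeta(b)$ exists. It is a vertex with $z^0\le0$ and $w^0\ge0$.

Every vertex $z^I$ satisfies $z^I\ge z^0$. This is clear outside $I$, and on $I$ it follows from
$$G_{II}(z^I-z^0)_I=w^0_I+G_{I,\pi\setminus I}\,z^0_{\pi\setminus I}\ge0 .$$
Start with the frame in which $z=z^0$, $E$ is the support of $z^0$, $F=\emptyset$ and $D=0$. For $i\in O$, every vertex has $u'_i\ge u^0_i\ge0$. Hence the constraints
$$m\ge z^0,\qquad a\ge0,\qquad a_O=0,\qquad \delta_O\ge0$$
are valid, and we may assume that $(m,a)$ satisfies them.

We maintain a frame, a number $t\in[0,1]$, and a nonnegative combination $y$ of vertices with total weight $t$. Initially $t=0$ and $y=0$. With $v=tb-Gy$, the invariants are:

- (I1) $v_E=0$, $y_E\ge-a_E$, $y_O=-a_O$, $v_F=\delta_F$, and $y_i=-a_i$ whenever $D_{ii}>0$;
- (I2) if $i\in O$ and $v_i>\delta_i$, then $u_i\le0$;
- (I3) $m-y\ge(1-t)z$.

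By (I1), the vector $tz-y$ satisfies the equations defining $g$. Thus
$$g=tz-y,\qquad Ag=tu-v-y ,\tag{4}$$
and (I3) is the first inequality of (3). We alternate between two steps.

*Advance.* Here $D=0$, so $z$ is a vertex. Increase $t$, adding $z$ to $y$ at unit rate; then $v$ changes at rate $w$. Stop as soon as one of the following occurs:

- $t=1$;
- some $l\in E$ has $y_l=-a_l$;
- some $l\in O$ with $w_l>0$ has $v_l=\delta_l$.

The invariants are preserved. If $t<1$, pivot on $l$.

*Pivot.* Keep $t$ and $y$ fixed, and raise $z_l$. Keep $w=0$ on $I^\circ=(E\cup F)\setminus\{l\}$, and keep $z=0$ outside $I^\circ\cup\{l\}$. Since $I^\circ$ is a Minkowski set, $z$ and $u$ do not decrease. The slope of $w_l$ is $-\sigma$, where $\sigma=(G/I^\circ)_{ll}$. While $z_l\ne0$, put $D_{ll}=w_l/z_l$.

*Case 1: $l\in E$.* Here $\sigma>0$, so $w_l\le0$ and $D_{ll}\ge0$. When $z_l$ reaches $0$, move $l$ to $O$ and reset $D=0$. Then $u_l=w_l\le0$, so (I2) holds for $l$.

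*Case 2: $l\in O$.* Move $l$ to $F$ as $z_l$ becomes positive, and continue until $w_l=0$. The Schur complement of $I^\circ$ in $G+D$ has $(l,l)$ entry $(w_l+\sigma z_l)/z_l$. Its numerator is constant and initially positive, so we have a frame throughout.

In either case the pivot may be interrupted in two ways.

- Some $i\in E\setminus\{l\}$ reaches $z_i=0$, and so $u_i=0$. If $y_i>-a_i$, then (4) shows that the second inequality of (3) is violated, and we stop. Otherwise move $i$ to $O$ and continue with the smaller $I^\circ$. This preserves the frame, since principal submatrices of Minkowski matrices are Minkowski. In particular, the numerator in Case 2 remains positive.
- Some $i\in O$ with $v_i>\delta_i$ reaches $u_i=0$. By (4), the third inequality of (3) is violated, and we stop.

If (I3) fails at the end of the pivot, the first inequality of (3) is violated. If the pivot never ends, then (I3) fails once $z_l$ is large, because $t<1$. Otherwise we have $D=0$ and all three invariants again.

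Indices move only from $E$ to $O$ and from $O$ to $F$, so there are at most $2|\pi|$ moves. Each stopping point is determined by a linear system in the input data for the current partition, together with one linear equation for $z_l$ or $t$. By (4), all numbers therefore have polynomial size.

Suppose finally that $t=1$ is reached. Then $m-y\ge0$ by (I3), and $G(m-y)=v-\delta$.

If $v\le\delta$, then $m-y\in\Delta$, so $c^Ty\ge c^Tm$ by item 1 of Lemma 3.2. One of the vertices averaged in $y$ is then as required.

Otherwise $v_i>\delta_i$ for some $i\in E\cup O$. For this index $u_i\le0$, and (4) gives
$$(Ag)_i+u_i^-=-v_i-y_i<a_i-\delta_i ,$$
which violates (3). □

**Theorem 4.1.** *Condition (S) can be tested in polynomial time for rational $M$. Hence, for rational matrices in the classes of Theorem 3.1, one can decide in polynomial time whether $M$ admits isotone maps.*

*Proof.* For each pair $k,j\in\nu$, let $Y$ be the convex hull of the points $(z^I,(z^I)^-)$ with $(M/I)_{kj}>0$. By Cramer's rule these points have polynomial size, and each such $(M/I)_{kj}$ is at least a known rational $\eta>0$ of polynomial size.

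Run the algorithm of Theorem 2.3 on $Y$. If a query $(m,a)$ violates $M_{kj}+c^Tm\ge\eta$, return this inequality. Otherwise apply Lemma 4.2. It either supplies a separating inequality, or finds a Minkowski set violating item 3 of Lemma 3.2, in which case we stop. If we never stop, then every query has been separated from $Y$, and the algorithm concludes that $Y$ is empty. □

## 5. Conclusion

For Q-matrices, asking for one isotone map on each ray is as restrictive as asking that all maps be isotone. In general it is not, and the class obtained is larger than the class of Z-matrices. Consider
$$M=\begin{bmatrix}1&1\\1&-1\end{bmatrix}.$$
Here $\pi=\{1\}$, and the two quantities in (1) are $-1$ and $-2$. So $M$ and all nearby matrices satisfy (S), although none of them is a Z-matrix. By Lemma 3.3,
$$K(M)=\{r\mid r_2+r_1^-\ge0\},$$
which is not convex.

For $q=[4\ \ 1]^T$ and $p=[-2\ \ {-1}]^T$ we have $T=[0,1]\cup[3,\infty)$. The map $z(\alpha)=((2\alpha-4)^+,0)$ is isotone across the gap. Other complementary maps are not isotone, since $(0,1)$ is also a solution at $\alpha=0$.

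The hypothesis of Theorem 3.1 cannot simply be dropped. The matrix
$$M=\begin{bmatrix}0&1\\1&0\end{bmatrix}$$
violates (1) at $I=\emptyset$. Its LCP is solvable only if $r_1r_2\ge0$, and then $z=(r_2^-,r_1^-)$ is a solution. This solution is isotone along every ray starting from $q\ge0$.

For an arbitrary matrix admitting isotone maps, Lemmas 3.5–3.7 establish all of (S) except the inequalities (1) with $k\ne j$ and $(M/I)_{jj}=0$. We have not classified the degenerate matrices outside $Q_0$ that use this exception.
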